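# Tight Worst-Case Bounds on Matrix-Vector Products for Slowly Varying Sequences of Large Indefinite Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, the worst-case number of matrix-vector products needed to solve a sequence of symmetric, possibly indefinite, systems $A_ix=b_i$ whose right-hand sides arrive one at a time. The result holds in exact arithmetic, for unrestricted dimension and for relative residual $\varepsilon\le 1/10$. The matrices are scaled to have no eigenvalue in $(-1,1)$. They are described by bounds on their total variation, on the number of eigenvalues below each negative level, and on the number whose modulus reaches each level above $2$. A deterministic limited-memory solver, which knows these bounds and multiplies only by the current matrix, attains the optimum. Randomization, unlimited memory and access to all the matrices save at most a constant factor. In particular, one system with condition number at most $\kappa\ge2$ and at most $\nu$ negative eigenvalues costs $\Theta(\min\{\kappa L,\sqrt{\kappa L(L+\nu)}\})$ products, where $L=\ln(1/\varepsilon)$. For long sequences at fixed accuracy, with $k$ eigenvalues of modulus above $2$ and mean drift $\beta\in[1/k,k]$, the cost per system is $\Theta((k\beta)^{1/3})$ in the positive definite case, and $\Theta((k\beta)^{1/2})$ if $k$ eigenvalues may be negative.

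**Keywords:** Sequences of linear systems, large indefinite linear systems, limited-memory preconditioners, Krylov-subspace recycling, matrix-vector complexity.

## 1 Introduction

We study the cost of solving

$$A_ix=b_i,\qquad A_i=A_i^T\in\mathbb R^{n\times n},\qquad i=1,\dots,m, \tag{1.1}$$

where $n$ is large, the matrices may be indefinite, and they are available only through products with vectors. Such sequences arise in Newton–Krylov methods, where each system must be solved before the next is known and consecutive matrices are close.

A common strategy is to store some vectors generated by one solve and use them to precondition the following ones. It underlies the quasi-Newton preconditioners of [10, 14] and Krylov-subspace recycling [16, 19]. For indefinite systems, Fasano and Roma [8] build the AINV$\mathcal K$ preconditioners from a few Krylov steps. They prove that some eigenvalues are moved to $\pm1$, and they argue that the construction is repaid when the $A_i$ vary slowly.

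Their proposal raises a question which the spectrum of a single preconditioned matrix does not settle. *How many products can the reuse of information save on (1.1), and how does the answer depend on the drift and on the indefiniteness?*

We answer it in the worst case over the classes of Assumption 2.1. These bound the total variation of the matrices and the distribution of their large and negative eigenvalues. We count only products, use exact arithmetic, allow any dimension, and require relative residual $\varepsilon\le1/10$. Theorem 3.1 shows that the optimal total cost is

$$\Theta\big(m\sqrt{\alpha_*s_*}\,\ln(1/\varepsilon)\big),$$

where $\alpha_*$ and $s_*$ are two thresholds computed from the class. No logarithmic factor is hidden.

Two mechanisms determine the thresholds. An eigenvalue of modulus above $\alpha$ can be handled with $O(1)$ products, and this information lasts until the matrix has moved by about $\alpha$. An eigenvalue below $-s$, with $s\le\alpha$, takes about $\sqrt{\alpha/s}$ products, and this information lasts only until the matrix has moved by about $s$. Our solver therefore keeps two memories, which expire at different rates. The lower bound shows that the resulting total cannot be improved.

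As regards the current literature, tight bounds are known for one system with bounded condition number, also in the presence of large outlying singular values [6]. We are not aware of earlier matching bounds which account for drift or for the number of negative eigenvalues. The dependence on the latter appears to be new already for $m=1$.

The paper is organized as follows. Section 2 contains preliminaries, and Section 3 states the main result with some explicit cases. Section 4 describes the solver, and Section 5 proves the lower bound. Section 6 discusses earlier results and the techniques we borrow, and Section 7 adds some conclusions.

As regards the notation, $\|\cdot\|$ is the Euclidean norm or the spectral norm, $e_j$ is the $j$-th unit vector, and $\mathbf i=\sqrt{-1}$. The symbols $^T$ and $^*$ denote the transpose and the conjugate transpose. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

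## 2 Preliminaries

Fix an integer $m\ge1$, a number $\Gamma\ge0$ and a tolerance $0<\varepsilon\le1/10$, and put $L=\ln(1/\varepsilon)$. Fix also two nonincreasing functions

$$N,\;N_-:[1,\infty)\to\{0,1,2,\dots\}\cup\{\infty\},$$

such that $N_-\le N$, $N(2)=\infty$, and $N$ is finite somewhere. The condition $N(2)=\infty$ leaves room for the bulk of the spectrum of a large matrix.

**Assumption 2.1 [Spectra and Drift]** *The real symmetric matrices $A_1,\dots,A_m$ have the same, arbitrary, order $n$, and:*

*i) no $A_i$ has an eigenvalue in $(-1,1)$;*

*ii) for every $a\ge1$, each $A_i$ has at most $N(a)$ eigenvalues with $|\lambda|\ge a$, and at most $N_-(a)$ eigenvalues with $\lambda\le-a$;*

*iii) $\sum_{i<m}\|A_{i+1}-A_i\|\le\Gamma$.*

Eigenvalues are counted with multiplicity. A *solver* receives $b_i$ and must return $\hat x_i$ with

$$\|b_i-A_i\hat x_i\|\le\varepsilon\|b_i\| \tag{2.1}$$

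before receiving $b_{i+1}$. Its *cost* is the total number of matrix-vector products. We will use the function

$$E(a)=\min\{m,\;1+\Gamma/a\}.$$

### 2.1 The memory we use

Let $A$ denote the current matrix. A *memory* is a pair $(\mathcal V,B)$, where $\mathcal V\subseteq\mathbb R^n$ is a subspace and $B$ is a symmetric matrix with $P^\perp BP^\perp=0$. Here $P^\perp$ is the orthogonal projector onto $\mathcal V^\perp$. If $V$ is an orthonormal basis of $\mathcal V$, then $V$ and $BV$ determine $B$, so a memory occupies $2\dim\mathcal V$ vectors. We associate with it the matrix

$$\tilde A=B+P^\perp AP^\perp. \tag{2.2}$$

Thus $\tilde A$ uses the stored data where they exist, and the current matrix elsewhere. We need two operations.

- To *clear* the memory, set $\mathcal V=\{0\}$ and $B=0$. This is also the initial state.
- To *insert* $v$, set $\mathcal V_+=\mathcal V+\mathrm{span}\{v\}$ and $B_+=\tilde A-P_+^\perp AP_+^\perp$. Since $B_+$ agrees with $\tilde A$ on $\mathcal V_+$, this takes at most one product.

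The clearings divide a run into *lifetimes*.

**Lemma 2.1** *If $v\in\mathcal V$, then $\tilde Av$ stays constant for the rest of the lifetime. Moreover, if a memory is cleared only when $\|\tilde A-A\|>a$, then it has at most $2E(a)$ lifetimes.*

**Proof:** An insertion does not change $\tilde A$. When $A$ changes by $\Delta$, the matrix $\tilde A$ changes by $P^\perp\Delta P^\perp$. This proves the first claim.

It also shows that $\|\tilde A-A\|$ is at most twice the variation of the sequence during the lifetime, since $\tilde A=A$ at its start. Hence each clearing requires a variation above $a/2$, and in particular a change of matrix. There are therefore at most $\min\{m-1,2\Gamma/a\}$ clearings. □

## 3 Our main result: the optimal number of products

Let $s_*$ be the least number $s\in\{1,2,4,\dots\}$ such that

$$N_-(s)E(s)\le mLs. \tag{3.1}$$

Then let $\alpha_*$ be the least number $\alpha\in\{s_*,2s_*,4s_*,\dots\}$ such that

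$$N(\alpha)E(\alpha)\le mL\sqrt{\alpha s_*}. \tag{3.2}$$

Both exist, because the left-hand sides are nonincreasing and eventually finite. Put

$$Q=mL\sqrt{\alpha_*s_*}.$$

**Theorem 3.1 [Optimal Cost]** *There are absolute constants $c_1,c_2>0$ with the following properties, for all $m,\Gamma,\varepsilon,N,N_-$ as in Section 2.*

*a) A deterministic solver, depending on these data, achieves (2.1) with at most $c_2Q$ products, for every sequence satisfying Assumption 2.1 and all right-hand sides. It multiplies only by the current matrix and stores $O(1+N(\alpha_*)+N_-(s_*))$ vectors.*

*b) Consider any randomized solver, defined for all $n$, with unlimited memory, which may multiply by any of $A_1,\dots,A_m$ at any time. There is an instance satisfying Assumption 2.1 on which, with probability at least $9/10$, it either violates (2.1) for some $i$ or uses at least $c_1Q$ products.*

*c) If $N_-\equiv0$ or $\Gamma\ge24m$, the instance in b) can be chosen with $\|A_{i+1}-A_i\|\le\Gamma/m$ for every $i$.*

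**Proof:** See Section 4 for *a)*, and Section 5 for *b)* and *c)*. □

### 3.1 Some explicit cases

We consider two families of classes, both with $N_-=\min\{\nu,N\}$, so that at most $\nu$ eigenvalues are negative.

- In $\mathcal C(\kappa,\nu)$, where $\kappa\ge2$, all eigenvalues have modulus in $[1,\kappa]$. Here $N=\infty$ on $[1,\kappa]$ and $N=0$ beyond.
- In $\mathcal O(k,\nu)$, all eigenvalues have modulus in $[1,2]$, except for at most $k$ which may be arbitrarily large. Here $N=\infty$ on $[1,2]$ and $N=k$ beyond.

**Corollary 3.2 [Inertia and Drift]** *For $\mathcal C(\kappa,\nu)$ with $\Gamma=0$, the optimal total cost is*

$$\Theta\Big(\min\big\{\kappa mL,\ \sqrt{\kappa\,mL\,(mL+\nu)}\big\}\Big). \tag{3.3}$$

*Now let $\varepsilon=1/10$ and $\Gamma=\beta m$, with $m$ large enough in terms of the other parameters. The optimal cost per system is as follows.*

| class | range | products per system |
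|---|---|---|
| $\mathcal C(\kappa,\nu)$ | $1/\nu\le\beta\le\nu$, $\ \nu\beta\le\kappa^2$ | $\Theta\big(\kappa^{1/2}(\nu\beta)^{1/4}\big)$ |
| $\mathcal O(k,0)$ | $1/k\le\beta\le k^2$ | $\Theta\big((k\beta)^{1/3}\big)$ |
| $\mathcal O(k,\nu)$ | $1/\nu\le\beta\le\nu\le k$ | $\Theta\big((k\beta)^{1/3}(\nu\beta)^{1/6}\big)$ |

**Proof:** In $\mathcal C(\kappa,\nu)$ we have $\kappa<\alpha_*\le2\kappa$. If $\Gamma=0$ then $E=1$ and $s_*=\Theta(\min\{\kappa,1+\nu/(mL)\})$, which gives (3.3).

For the table, observe that $E(a)=\Theta(m\beta/a)$ when $\beta\le a\le m\beta$. The left-hand sides of (3.1)–(3.2) are nonincreasing and the right-hand sides are increasing powers. So it suffices to locate points where the two sides have the same order. In the first and third rows this gives $s_*=\Theta(\sqrt{\nu\beta})$, while in the second $s_*=1$. In the last two rows it gives $\alpha_*=\Theta((k\beta)^{2/3}s_*^{-1/3})$. The stated ranges ensure that these points are admissible and at least of order $\beta$. □

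**Remark 3.1** Applying Theorem 3.1 with $m=1$ shows what reuse saves. In the three rows above, solving each system afresh costs $\Theta(\sqrt{\kappa\min\{\nu,\kappa\}})$, $\Theta(k)$ and $\Theta(k)$ products per system, respectively.

## 4 Our solver: proof of the upper bound

Fix $1\le s\le\alpha$ such that $k=N(\alpha)$ and $\nu=N_-(s)$ are finite, and set

$$\gamma=32s,\qquad\delta=5\alpha/2.$$

The solver carries two memories from each system to the next. The first handles eigenvalues of large modulus. The second handles negative eigenvalues, and is used to solve systems with the matrix $A+\mathbf i\gamma I$. An outer iteration then removes the shift.

### 4.1 The memory for large eigenvalues

In this subsection $P^\perp$ and $\tilde A$ refer to the first memory $(\mathcal V_1,B_1)$.

**Procedure Check$(d)$.**

1. If $\|(A-B_1)d\|\le4\alpha\|d\|$, *accept* and stop. Otherwise *reject*, and update the memory as follows.
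2. Put $u=P^\perp d$ and $u'=P^\perp Au$. If $\|u'\|\le2\alpha\|u\|$, clear the memory and stop.
3. Let $r$ be a unit Ritz vector of $A$ on $\mathrm{span}\{u,u'\}$, with Ritz value of largest modulus. Insert $r$ and then $\tilde Ar$. If this step has now been executed $k+1$ times in the current lifetime, clear the memory.

Each call takes $O(1)$ products, and $\dim\mathcal V_1\le2k+2$.

**Lemma 4.1** *Over the whole sequence, Check rejects at most $2(k+1)E(\alpha)$ times.*

**Proof:** There are at most $k+1$ rejections per lifetime. By Lemma 2.1, it suffices to show that $\|\tilde A-A\|>\alpha$ at every clearing. In step 2 this holds because

$$\|(A-\tilde A)d\|=\|(A-B_1)d-u'\|>2\alpha\|d\|.$$

In step 3, the compression of $A$ to $\mathrm{span}\{u,u'\}\subseteq\mathcal V_1^\perp$ maps $u$ to $u'$. Hence $|r^T\tilde Ar|=|r^TAr|>2\alpha$.

Let $r_1,\dots,r_{k+1}$ be the Ritz vectors of one lifetime. The vector $\tilde Ar_j$ does not change after $r_j$ is inserted, and each later $r_l$ is orthogonal to both $r_j$ and $\tilde Ar_j$. The compression of $\tilde A$ to these orthonormal vectors is therefore diagonal, with entries of modulus above $2\alpha$.

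By interlacing, $\tilde A$ has at least $k+1$ eigenvalues of modulus above $2\alpha$. If $\|\tilde A-A\|\le\alpha$, Weyl's inequality would contradict $k=N(\alpha)$. □

Until Section 4.4, our counts omit the $O(1)$ products associated with each rejection.

### 4.2 The memory for negative eigenvalues

Now let $\tilde A$ refer to the second memory $(\mathcal V_2,B_2)$, and put $\mathcal U=\mathcal V_2^\perp$. With respect to $\mathcal V_2\oplus\mathcal U$, write

$$\tilde A=\begin{pmatrix}T&C\\ C^T&A_\perp\end{pmatrix}.$$

The blocks $T$ and $C$ are stored, and $A_\perp$ is the compression of the current matrix to $\mathcal U$. Define

$$R=(T^2+\gamma^2I)^{-1},\qquad F=(I+C^TRC)^{-1/2},\qquad G=F\,(A_\perp-C^TTRC)\,F.$$

The operators $F$ and $G$ act on $\mathcal U$, they are real symmetric, and $\|F\|\le1$. Since $(T+\mathbf i\gamma I)^{-1}=(T-\mathbf i\gamma I)R$, the Schur complement

$$S=A_\perp+\mathbf i\gamma I-C^T(T+\mathbf i\gamma I)^{-1}C$$

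satisfies

$$FSF=G+\mathbf i\gamma I. \tag{4.1}$$

We call a real vector $p\in\mathcal U$ a *witness* if $p^TGp<-(\gamma/8)\|p\|^2$.

The next lemma gives an accelerated iteration which need not be restarted when the first memory changes. This is why a large eigenvalue costs only $O(1)$ products.

**Lemma 4.2** *Given a real $g\in\mathcal U$, with $O(\sqrt{\alpha/s})$ products one can find either a witness, or a vector $z\in\mathcal U$ which is not a witness and satisfies*

$$\|(G+\gamma I)z-g\|\le\|g\|/40.$$

**Proof:** Put $K=G+\gamma I$ and $\varphi(p)=\frac12p^TKp-g^Tp$. Let $\hat K$ be obtained from $K$ by replacing $A_\perp$ with the compression of the current $B_1$, and adding $\vartheta I$. We choose $\vartheta\in[0,\alpha]$ so that $\delta I+\frac12\hat K$ is nonsingular. Operations with $\hat K$ take no products.

Starting from $p=w=0$, perform $h=\lceil12\sqrt{\alpha/s}\rceil$ steps. In each step, solve

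$$(\delta I+\tfrac12\hat K)\,d=-\nabla\varphi(p+\tfrac12w) \tag{4.2}$$

and call Check$(Fd)$. After a rejection, repeat this with the updated $\hat K$. After an acceptance we have $\|(K-\hat K)d\|\le5\alpha\|d\|=2\delta\|d\|$, and we set

$$v=w+d,\qquad\bar p=p+\tfrac12v,\qquad p_+=p+v,\qquad w_+=w-\nabla\varphi(\bar p)/\delta.$$

By (4.2), $\nabla\varphi(\bar p)=-\delta d+\frac12(K-\hat K)d$. Hence $\|w_+-v\|\le\|d\|=\|w-v\|$. Since $\varphi$ is quadratic,

$$\varphi(p_+)-\varphi(p)=\nabla\varphi(\bar p)^Tv=\delta(w-w_+)^Tv.$$

It follows that the energy $\varphi(p)+\frac\delta2\|w\|^2$ changes by

$$\tfrac\delta2\big(\|w_+-v\|^2-\|w-v\|^2\big)\le0.$$

Its initial value is zero.

Let $z$ be the average of the $h$ points $\bar p$. The final $w$ equals $-(h/\delta)(Kz-g)$. If $z$ or the final $p$ is a witness, return it. Otherwise $p^TKp\ge\frac78\gamma\|p\|^2$, so that

$$\frac{h^2}{2\delta}\|Kz-g\|^2\le-\varphi(p)\le\frac{4}{7\gamma}\|g\|^2.$$

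Thus $\|Kz-g\|^2\le\frac{5\alpha}{56sh^2}\|g\|^2\le\|g\|^2/1600$. □

**Lemma 4.3** *Given $\rho\in\mathbb C^n$, with $O(\sqrt{\alpha/s})$ products one can find either a witness, or $d\in\mathbb C^n$ with*

$$\|\rho-(\tilde A+\mathbf i\gamma I)d\|\le\|\rho\|/32.$$

**Proof:** We stop whenever a witness appears, and all subspaces below are complexified.

First consider a system $(G+\mathbf i\gamma I)z=g$. Apply Lemma 4.2 to the real and imaginary parts of $g$. We obtain $z$ such that $g'=(G+\gamma I)z$ satisfies $\|g'-g\|\le\|g\|/40$, and $z^*Gz\ge-(\gamma/8)\|z\|^2$. The latter inequality gives

$$\|g'\|^2\ge\tfrac34\big(\|Gz\|^2+\gamma^2\|z\|^2\big).$$

Moreover,

$$g'-(G+\mathbf i\gamma I)\tfrac{1-\mathbf i}2z=\tfrac{1+\mathbf i}2(G-\mathbf i\gamma I)z,$$

and this vector has squared norm $\frac12(\|Gz\|^2+\gamma^2\|z\|^2)\le\frac23\|g'\|^2$. Hence $\frac{1-\mathbf i}2z$ has relative residual at most $\frac1{40}+\frac{41}{40}\sqrt{2/3}<\frac78$. Thirty-two steps of iterative refinement bring the relative residual below $1/32$.

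Now define

$$Z=\begin{pmatrix}-(T+\mathbf i\gamma I)^{-1}C\\ I\end{pmatrix}F.$$

A direct computation and (4.1) give

$$Z^*Z=I,\qquad Z^T(\tilde A+\mathbf i\gamma I)Z=G+\mathbf i\gamma I,\qquad Z^T(\tilde A+\mathbf i\gamma I)\mathcal V_2=\{0\}.$$

The rows of $Z^T$ are orthonormal. Since $\tilde A+\mathbf i\gamma I$ is nonsingular, a dimension count shows that $\ker Z^T=(\tilde A+\mathbf i\gamma I)\mathcal V_2$. Consequently, for every $z$,

$$\min_{d\in Zz+\mathcal V_2}\|\rho-(\tilde A+\mathbf i\gamma I)d\|=\|Z^T\rho-(G+\mathbf i\gamma I)z\|.$$

Compute $z$ by the first part with $g=Z^T\rho$, and return the minimizer. The minimization takes $O(1)$ products, because $\tilde A$ is stored on $\mathcal V_2$. □

**Procedure Shift$(\rho)$.** Repeat the following *attempt* until a vector is returned.

1. Apply Lemma 4.3.
2. If it gives a witness $p$, insert $Fp$ into the second memory. If now $\dim\mathcal V_2>26\nu$, clear that memory.
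3. If instead it gives $d$, return $d$ when $\|\rho-(A+\mathbf i\gamma I)d\|\le\|\rho\|/10$. Otherwise clear the second memory.

A witness need not add a negative eigenvalue to $T$, so the insertions cannot be counted by inertia alone. We count them through the argument of $\det(T+\mathbf i\gamma I)$.

**Lemma 4.4** *Over the whole sequence, at most $2(26\nu+1)E(s)$ attempts fail to return a vector.*

**Proof:** There are at most $26\nu+1$ such attempts per lifetime. It again suffices to show that $\|\tilde A-A\|>s$ at every clearing.

If $\|\tilde A-A\|\le s$, no clearing occurs in step 3. Indeed $\|d\|\le\frac{33}{32}\|\rho\|/\gamma$, so the relative residual tested there is at most $\frac1{32}+\frac{33}{1024}<\frac1{10}$.

As regards step 2, let $\psi(\theta)=\arg(\theta+\mathbf i\gamma)\in(0,\pi)$, which is a decreasing function of $\theta$. Let $\Phi$ be the sum of $\psi$ over the eigenvalues of $T$. By Lemma 2.1, within a lifetime $\Phi$ changes only at insertions. By interlacing, each increment lies in $(0,\pi)$.

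Inserting $Fp$ borders $T$ with a row and a column. By (4.1), this multiplies $\det(T+\mathbf i\gamma I)$ by

$$\frac{(Fp)^TS\,(Fp)}{\|Fp\|^2}=\frac{p^TGp+\mathbf i\gamma\|p\|^2}{\|Fp\|^2}.$$

The increment of $\Phi$ and the principal argument of this number both lie in $(0,\pi)$, and they agree modulo $2\pi$. Hence they are equal. Since $p$ is a witness, after $f\ge1$ insertions we have

$$\Phi>f\big(\tfrac\pi2+\arctan\tfrac18\big).$$

If $\|\tilde A-A\|\le s$, then $T$ has at most $\nu$ eigenvalues which are $\le-2s=-\gamma/16$. Therefore

$$\Phi\le f\big(\tfrac\pi2+\arctan\tfrac1{16}\big)+\tfrac\pi2\nu.$$

Since $\arctan\frac18-\arctan\frac1{16}>0.061$, the two inequalities imply $f\le26\nu$. So no clearing occurs in step 2 either. □

### 4.3 Removing the shift

Shift achieves only a constant relative residual. Warm starts make this sufficient, with no logarithmic loss.

**Lemma 4.5** *Given $b\in\mathbb R^n$, with $O(s)$ calls to Shift and $O(s)$ further products one can find a real $x$ with $\|b-Ax\|\le\|b\|/2$.*

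**Proof:** Assume $\|b\|=1$, and put $\ell=\lceil12\gamma\rceil$, $x_0=d_{-1}=0$ and $\rho_j=b-Ax_j$. For $j=0,\dots,\ell-1$, set

$$d_j=d_{j-1}+\mathrm{Shift}\big(\rho_j-(A+\mathbf i\gamma I)d_{j-1}\big),\qquad x_{j+1}=x_j+d_j.$$

Let $f_j=\rho_j-(A+\mathbf i\gamma I)d_j$. Then $\|f_0\|\le\frac1{10}$. For $j\ge1$ the argument of Shift equals $f_{j-1}-Ad_{j-1}$, so that

$$\|f_j\|\le\tfrac1{10}\big(\|f_{j-1}\|+\|Ad_{j-1}\|\big).$$

Put $\mathsf f=(\sum_j\|f_j\|^2)^{1/2}$ and $\mathsf a=(\sum_j\|Ad_j\|^2)^{1/2}$. Minkowski's inequality gives $\mathsf f\le\frac1{10}(1+\mathsf f+\mathsf a)$, that is, $\mathsf f\le(1+\mathsf a)/9$.

Since $d_j^*Ad_j$ is real,

$$\|\rho_{j+1}\|^2=\|\rho_j\|^2-\|Ad_j\|^2-2\,\mathrm{Re}(f_j^*Ad_j).$$

Summing over $j$, we obtain

$$0\le\|\rho_\ell\|^2\le1-\mathsf a^2+2\mathsf f\mathsf a\le1+\tfrac29\mathsf a-\tfrac79\mathsf a^2.$$

Hence $\mathsf a\le9/7$, $\mathsf f\le1/3$ and $\|\rho_\ell\|\le2$. Assumption 2.1 *i)* now gives $\|x_\ell\|\le\|Ax_\ell\|\le3$.

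Finally, $\rho_{j+1}=\mathbf i\gamma d_j+f_j$. The average of $x_1,\dots,x_\ell$ therefore has residual norm

$$\frac1\ell\Big\|\mathbf i\gamma x_\ell+\sum_jf_j\Big\|\le\frac{3\gamma}\ell+\frac1{3\sqrt\ell}<\frac12.$$

Return its real part. □

### 4.4 Computational cost

For each system we apply Lemma 4.5 to the current residual $\lceil\log_2(1/\varepsilon)\rceil$ times. This gives (2.1), with $O(mLs)$ calls to Shift in all. Every attempt costs $O(\sqrt{\alpha/s})$ products. Adding the failed attempts of Lemma 4.4 and the rejections of Lemma 4.1, and using $E\le m$, the total cost is

$$O\Big(mL\sqrt{\alpha s}+N(\alpha)E(\alpha)+N_-(s)E(s)\sqrt{\alpha/s}\Big). \tag{4.3}$$

For $(\alpha,s)=(\alpha_*,s_*)$, each term is at most $Q$ by (3.1)–(3.2).

The memories occupy $O(1+k+\nu)$ vectors. The operators $F$, $Z$ and $\hat K$ differ from multiples of the identity by terms of rank $O(1+k+\nu)$, and the iterations need $O(1)$ further vectors. This proves Theorem 3.1 *a)*. □

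## 5 Proof of the lower bound

We give each system its own tridiagonal block, which must be traversed with one product per coordinate. Each block is switched on gradually before it is needed and switched off afterwards, so that few blocks affect the spectrum at any time.

### 5.1 Two tridiagonal blocks

A *chain of depth $t$* is a symmetric tridiagonal matrix $J$ of order $D>t$, together with unit vectors $c,u\in\mathbb R^D$, such that

$$c\in\mathrm{span}\{e_1,\dots,e_{D-t}\},\qquad Ju\in\mathrm{span}\{e_D\},\qquad u^Tc>\varepsilon. \tag{5.1}$$

Any $x$ with last entry zero then satisfies $\|c-Jx\|\ge u^T(c-Jx)>\varepsilon$. The positive definite construction is classical (see [11, 15]).

**Lemma 5.1** *For every $\xi\ge1.9$ there is a chain with spectrum in $[1.1,\xi]$, order $D=t+1$, and depth $t\ge1$ satisfying $L\sqrt\xi/6\le t\le L\sqrt\xi$.*

**Proof:** Put $\chi=(\xi+1.1)/(\xi-1.1)\le3.75$. Let $t$ be the largest integer such that the Chebyshev polynomial $\mathcal T_t$ satisfies $\mathcal T_t(\chi)<1/\varepsilon$. Then $t\ge1$, and the bounds on $t$ follow from $2\le\sqrt\xi\,\mathrm{arccosh}\,\chi\le3$.

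Let $\xi_0,\dots,\xi_t$ be the Chebyshev extremal points of $[1.1,\xi]$, with Lagrange polynomials $l_j$. The positive weights $\pi_j=|l_j(0)|/\mathcal T_t(\chi)$ sum to one. Every polynomial $p$ of degree at most $t$ with $p(0)=1$ satisfies

$$1\le\sum_j|l_j(0)||p(\xi_j)|\le\mathcal T_t(\chi)\Big(\sum_j\pi_jp(\xi_j)^2\Big)^{1/2}.$$

Let $J$ be the Lanczos matrix of $\mathrm{diag}(\xi_j)$ with starting vector $(\sqrt{\pi_j})_j$. The last inequality shows that $c=e_1$ has distance above $\varepsilon$ from the hyperplane $J\,\mathrm{span}\{e_1,\dots,e_t\}$. Take for $u$ the appropriate unit normal of that hyperplane. □

For the indefinite construction, fix $y\ge304$ and an integer $q\ge1$, and put $r=\lfloor yL/304\rfloor\ge1$. For $j=1,\dots,2r$, introduce a *cell* of variables $w_{j,0},\dots,w_{j,q},\eta_j$, in this order.

Put $m_0=m_q=1$ and $m_l=1/q$ for $0<l<q$, so that $\sum_lm_l<3$. The Euclidean coordinates are $\sqrt{m_l}\,w_{j,l}$ and $\eta_j$. With the conventions $\eta_0=w_{2r+1,0}=0$, let $J(\zeta,\mu,\omega)$ be the matrix of the quadratic form

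$$\sum_{j=1}^{2r}\Big[\tfrac32\sum_{l=0}^qm_lw_{j,l}^2+\zeta yq\sum_{l=1}^q(w_{j,l}-w_{j,l-1})^2+2\mu y\,\eta_j(w_{j,q}-w_{j+1,0})+(\mu^2y+\omega)\eta_j^2\Big]. \tag{5.2}$$

It is tridiagonal, of order $D=2r(q+2)$. We only use $\zeta,\mu\in[0,1]$, in one of two situations: either $\omega=3/2$ and $\mu=0$, or $\omega=-10$ and $\zeta=1$. Note that $J(0,0,\frac32)=\frac32I$.

**Lemma 5.2** *For these values of the parameters:*

*i) the spectrum lies in $[-3y,-\frac32]\cup[\frac32,8yq^2]$, with no negative eigenvalue if $\omega=3/2$ and exactly $2r$ if $\omega=-10$;*

*ii) a change of the parameters changes $J$ by at most $4yq^2|\Delta\zeta|+4y|\Delta\mu|+|\Delta\omega|$ in norm;*

*iii) $J(1,1,-10)$ is a chain of depth $t=D/2$.*

**Proof:** The second and third terms of (5.2) define matrices of norm at most $4\zeta yq^2$ and $\sqrt2\mu y$, respectively. This gives *ii)* and the outer bounds in *i)*. If $\omega=3/2$ and $\mu=0$, then $J\succeq\frac32I$.

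Let $\omega=-10$ and $\zeta=1$. On the subspace $\eta=0$, of codimension $2r$, the Rayleigh quotient is at least $3/2$. Now consider the subspace $w_{j,l}=-\mu\eta_jl/q$, of dimension $2r$. On it the terms containing $y$ cancel, and $\sum m_lw_{j,l}^2\le2\|\eta\|^2$. Hence the form is at most $-7\|\eta\|^2$ and the squared norm is at most $3\|\eta\|^2$. The Courant–Fischer theorem completes *i)*.

As regards *iii)*, the matrix is irreducible, so there is a nonzero $u$ with $Ju\in\mathrm{span}\{e_D\}$. In terms of its variables, put

$$f_{j,0}=-y\eta_{j-1},\qquad f_{j,l}=yq(w_{j,l}-w_{j,l-1})\quad(1\le l\le q),\qquad f_{j,q+1}=-y\eta_j.$$

The vanishing of the first $D-1$ entries of $Ju$ reads

$$f_{j,l+1}-f_{j,l}=\tfrac32m_lw_{j,l}\quad(0\le l\le q), \tag{5.3}$$

$$w_{j+1,0}=w_{j,q}+\eta_j-10\eta_j/y\quad(j<2r). \tag{5.4}$$

Let $M_j=\max\{|w_{j,0}|,|\eta_{j-1}|\}$ and $U_j=\max_l|w_{j,l}|$. By (5.3), any two of $f_{j,0},\dots,f_{j,q+1}$ differ by at most $6U_j$. Thus

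$$U_j\le|w_{j,0}|+|\eta_{j-1}|+6U_j/y,$$

and so $U_j\le3M_j$. It follows that

$$|\eta_j-\eta_{j-1}|\le18M_j/y,\qquad|w_{j,q}-w_{j,0}+\eta_j|\le18M_j/y.$$

In particular $|\eta_j|\le2M_j$. With (5.4) we get $|w_{j+1,0}-w_{j,0}|\le38M_j/y$, and therefore

$$M_{j+1}\le e^{38/y}M_j.$$

Let $u'$ be the part of $u$ in the first $r$ cells. Then $\|u'\|^2\ge\sum_{j\le r}M_j^2$, while cell $j$ has squared norm at most $3U_j^2+\eta_j^2\le31M_j^2$. Comparing cell $j+r$ with $M_j$, we obtain

$$\frac{\|u\|^2}{\|u'\|^2}\le1+31e^{76r/y}\le1+31\varepsilon^{-1/4}<\varepsilon^{-2}.$$

Hence $u/\|u\|$ and $c=u'/\|u'\|$ satisfy (5.1). □

### 5.2 The slowly varying sequence

Put $X=\alpha_*/2$ and $Y=s_*/2$. Then $X\ge Y\ge1/2$, and $X\ge2$ because $N(2)=\infty$. Minimality in (3.1)–(3.2) gives

$$N(X)E(X)>mL\sqrt{XY},\qquad\text{and}\qquad N_-(Y)E(Y)>mLY\ \text{ if }Y\ge1. \tag{5.5}$$

When $\alpha_*=s_*$, the first inequality follows from the second and from $N\ge N_-$.

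Let $\theta=10^{-4}$. We choose the chain $J$ as follows.

- *Definite case, $\theta Y<304$.* Use Lemma 5.1 with $\xi=\max\{1.9,\theta X\}$. The block with parameter $\zeta\in[0,1]$ is $\frac32I+\zeta(J-\frac32I)$.
- *Indefinite case, $\theta Y\ge304$.* Use Lemma 5.2 with $y=\theta Y$ and $q=\lfloor\sqrt{X/Y}\rfloor$.

In both cases the depth satisfies $t=\Omega(L\sqrt{XY})$, so that

$$mt\ge c_1Q \tag{5.6}$$

for an absolute constant $c_1>0$.

We define block diagonal matrices $S_1,\dots,S_m$, each with $m$ blocks of order $D$, such that block $i$ of $S_i$ is the chain $J$.

If $\Gamma=0$, or if we are in the definite case with $\xi=1.9$, all blocks always equal $J$. We call this the *static* situation. Otherwise put

$$h_X=\lceil Xm/\Gamma\rceil\ \ge\ h_Y=\lceil Ym/\Gamma\rceil,$$

and divide the positive integers into consecutive batches of length $h_Y$. Let $d$ be the distance from $i$ to the batch containing $j$. Block $j$ of $S_i$ has the parameters

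$$\zeta=\min\{1,\max\{0,2-d/h_X\}\},\qquad\mu=\max\{0,1-d/h_Y\},\qquad\omega=\begin{cases}-10,&d\le h_Y,\\ 3/2,&d>h_Y.\end{cases}$$

These values are among those allowed in Lemma 5.2. In the definite case only $\zeta$ is used.

Finally, let $V=(v_1\cdots v_{mD})$ be a uniformly random $n\times mD$ matrix with orthonormal columns, and let $V_i$ be its $i$-th group of $D$ columns. Let $W_i$ be independent matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/n$. Set

$$A_i=\tfrac32I+V\big(S_i-\tfrac32I\big)V^T+\sigma W_i,\qquad b_i=V_ic. \tag{5.7}$$

In the static situation we use the same $W_i$ for all $i$. We fix $\sigma>0$, independently of $n$, with $\sigma\le1/60$ and $6\sigma<u^Tc-\varepsilon$. Outside the static situation we also require $\sigma\le\Gamma/(24m)$.

The noise prevents a solver from isolating the hidden subspace through exact cancellations. The event $\max_i\|W_i\|\le3$ has probability tending to one as $n\to\infty$.

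**Proposition 5.3 [Admissibility]** *On this event, the sequence (5.7) satisfies Assumption 2.1. If $N_-\equiv0$ or $\Gamma\ge24m$, every step has norm at most $\Gamma/m$.*

**Proof:** The noise moves each eigenvalue by at most $1/20$. If $\xi=1.9$ in the definite case, the sequence is constant with spectrum in $[1,2]$, and there is nothing to prove. Exclude this case.

All eigenvalues have modulus in $[1,X]$. Negative ones occur only in the indefinite case, and lie in $[-Y,-1]$. Since the profiles are nonincreasing and $N(2)=\infty$, it suffices for *ii)* to bound two counts: the eigenvalues outside $[1,2]$ by $N(X)$, and the negative ones by $N_-(Y)$.

For $\Gamma>0$ we have $\min\{m,\lceil am/\Gamma\rceil\}\le3m/E(a)$. At any time, at most $\min\{m,6h_X\}\le18m/E(X)$ blocks differ from $\frac32I$. In the indefinite case, at most $\min\{m,3h_Y\}\le9m/E(Y)$ blocks have $\omega=-10$. The bounds $18m/E(X)$ and $9m/E(Y)$ also hold for $\Gamma=0$, since then $E=1$.

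In the definite case $D\le2L\sqrt{\theta X}$, and in the indefinite case $D\le6rq$. In both, $D\le L\sqrt{XY}/18$. In the indefinite case we also have $2r\le LY/9$. The two required counts now follow from (5.5).

As regards the variation, only the nonstatic situation matters. In one step, the changes of $\zeta$, of $\mu$ and of the noise contribute at most

$$\frac{4\theta X}{h_X}+\frac{4\theta Y}{h_Y}+6\sigma\le\frac\Gamma{2m}.$$

The parameter $\omega$ changes only in the indefinite case, and only between two batches. This adds less than $12$ to at most $m/h_Y\le\Gamma/Y$ steps, hence at most $\Gamma/2$ in total. So *iii)* holds.

If $\Gamma\ge24m$, every step is at most $\Gamma/(2m)+12\le\Gamma/m$. If $N_-\equiv0$, then $s_*=1$ and we are in the definite case. □

### 5.3 Counting the products

Consider the following game. In round $\tau=1,2,\dots$ a player is shown $v_\tau$, as long as $\tau\le mD$. The player then chooses a vector $z_\tau$ and is shown $A_1z_\tau,\dots,A_mz_\tau$.

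The matrices $S_i-\frac32I$ are tridiagonal. Hence, for every $\varrho>0$, Lemma A.1 in the Appendix shows that

$$|v_j^Tz_\tau|\le\varrho\|z_\tau\|\qquad\text{for all }\tau<j\le mD, \tag{5.8}$$

with probability tending to one, uniformly over all strategies. In the static situation we apply the lemma to the single matrix of the sequence.

**Proof of Theorem 3.1 b) and c).** Fix the random seed of a solver, and let a player simulate it, using one round per product. By (5.1), the player can form $b_i$ once $v_{iD-t}$ has been shown. If necessary, the player lets idle rounds pass until then.

Let $p_i$ be the number of products spent on system $i$, and let $\tau_i$ be the round in which $\hat x_i$ is returned. With $\tau_0=0$, we have

$$\tau_i=\max\{\tau_{i-1},\,iD-t\}+p_i. \tag{5.9}$$

For each $i$, apply (5.8) to the player who follows this simulation until $\hat x_i$ is returned, and then chooses $z_{\tau_i}=\hat x_i$. With probability tending to one, for every $i$,

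$$\tau_i<iD\quad\Longrightarrow\quad|v_{iD}^T\hat x_i|\le\varrho\|\hat x_i\|.$$

Suppose that this holds, that $\max_i\|W_i\|\le3$, and that all the outputs satisfy (2.1). Then $\|\hat x_i\|\le\|A_i\hat x_i\|\le2$. Write $Ju=\vartheta e_D$, so that

$$A_iV_iu=\vartheta v_{iD}+\sigma W_iV_iu.$$

If $\tau_i<iD$, we obtain

$$\varepsilon\ge(V_iu)^T(b_i-A_i\hat x_i)\ge u^Tc-2|\vartheta|\varrho-6\sigma.$$

This is false for a sufficiently small $\varrho$, independent of $n$. Hence $\tau_i\ge iD$ for every $i$.

Now (5.9) gives $\tau_i\le\tau_{i-1}+D-t+p_i$. Summing and using (5.6), we conclude that

$$\sum_ip_i\ge mt\ge c_1Q.$$

Thus the probability of solving all the systems with fewer than $c_1Q$ products tends to zero as $n\to\infty$, uniformly in the seed. By Proposition 5.3, the instance is admissible with probability tending to one. Averaging over the seed, for large $n$ some fixed admissible instance has success probability at most $1/10$ within that budget. This proves *b)*, and the last claim of Proposition 5.3 gives *c)*. □

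## 6 Relation between our result and earlier work

For one system, the effect of large outlying eigenvalues on the Conjugate Gradient method is classical [2], and profile-dependent bounds for positive definite quadratics appear in [13]. Dereziński, Epperly and Meyer [6] prove the randomized lower bounds $\Omega(\sqrt\kappa L)$ for positive definite systems and $\Omega(\kappa L)$ for indefinite ones. They also prove $\Omega(k+\kappa_kL)$, where $\kappa_k$ is the condition number without the $k$ largest singular values. Shamir [17] simplifies their argument, and Chen et al. [4] treat general spectral sets, without restricting multiplicities. Formula (3.3), with $m=1$, interpolates between the two rates of [6] according to the inertia.

For sequences, [8, 10] describe the spectra obtained with a given stored subspace, and [19] surveys the available convergence analyses of recycling. Theorem 3.1 also charges for acquiring and renewing the subspace, and compares with every solver.

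The closest analogue we know of our drift bounds lies in nonconvex optimization. Reusing a full Hessian of order $d$ [7] leads to a factor $d^{1/3}$ in the gradient complexity [1], and lower bounds for the tradeoff between gradients and Hessians appear in [20]. The second row of our table reflects the same balance. The other two rows involve the second time scale, which belongs to the negative eigenvalues.

Several ingredients of our proofs are adapted from earlier work.

- Matching the action of a matrix on a stored subspace is the principle of block quasi-Newton updates [9]. Eliminating that subspace is standard in deflation [10, 19].
- The iteration of Lemma 4.2 is a quadratic, unconstrained version of the optimistic schemes of [5, 12].
- The reduction from a complex shift to a real one in Lemma 4.3 is the preconditioned MHSS step of [3].
- Lemma 4.5 is an averaged inexact proximal point iteration.
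- Hiding a tridiagonal matrix by a rotation goes back to [15]. The use of long positive definite cells as links of a slower chain is inspired by [21].
- The proof of Lemma A.1 follows the Gaussian conditioning and likelihood-ratio approach of [18].

## 7 Conclusions

For the classes of Assumption 2.1 and $\varepsilon\le1/10$, we have determined up to a constant factor how many products a sequence of symmetric systems requires in the worst case. The optimum is attained with two limited memories, filled as by-products of the solves.

The result has some limitations. The solver needs the parameters of the class, its constants are large, and we have not studied rounding errors. The lower bound lets the dimension grow without an explicit estimate. Our classes do not express the hypothesis that only a few positive eigenvalues are small. Finally, for indefinite sequences with $\Gamma<24m$, the hard instances may contain occasional steps larger than $\Gamma/m$, at which eigenvalues jump across zero. We do not know whether the same lower bound holds in that range when every step is at most $\Gamma/m$.

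## A Appendix

**Lemma A.1** *Fix $\sigma>0$ and symmetric tridiagonal matrices $H_1,\dots,H_p$ of order $d$. Let $V=(v_1\cdots v_d)$ be a uniformly random $n\times d$ matrix with orthonormal columns. Let $A_i=VH_iV^T+\sigma W_i$, where the $W_i$ are GOE matrices with off-diagonal variance $1/n$, independent of each other and of $V$. In round $\tau$, a player is shown $v_\tau$, chooses $z_\tau$ as a measurable function of everything seen, and is shown all the $A_iz_\tau$. Then, for every $\varrho>0$,*

$$\Pr\big\{|v_j^Tz_\tau|>\varrho\|z_\tau\|\text{ for some }\tau<j\le d\big\}\to0$$

*as $n\to\infty$, uniformly over strategies.*

**Proof:** Only the first $d-1$ rounds matter. By Gram–Schmidt, and replacing $\varrho$ with $\varrho/\sqrt d$, we may assume that the $z_\tau$ are orthonormal. A dependent query is replaced by an arbitrary new direction. To prove uniformity, fix an arbitrary strategy for each $n$.

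Let $P_\tau$ be the orthogonal projector onto $\{z_1,\dots,z_{\tau-1}\}^\perp$. By symmetry of $A_i$, the vector $(I-P_\tau)A_iz_\tau$ is determined by earlier answers. The new observations are thus $\xi_{\tau,i}=P_\tau A_iz_\tau$.

The GOE is orthogonally invariant, and its first column is independent of its trailing principal block. By induction, given $V$ and the earlier observations, the $\xi_{\tau,i}$ are independent Gaussian vectors on the range of $P_\tau$, with

$$\text{mean }\ P_\tau VH_iV^Tz_\tau,\qquad\text{covariance }\ \frac{\sigma^2}n\big(P_\tau+z_\tau z_\tau^T\big). \tag{A.1}$$

Let $\mathbb P$ be the resulting law of $V$ and the observations. Define a second law $\mathbb Q$ in the same way, except that the entries of $V^Tz_\tau$ with index above $\tau$ are replaced by zero in (A.1).

Since $H_i$ is tridiagonal, the modified mean involves no column of $V$ beyond $v_{\tau+1}$. Hence, under $\mathbb Q$, the vector $z_\tau$ is a function of $v_1,\dots,v_\tau$ and of noise independent of $V$. Given these, each $v_j$ with $j>\tau$ is uniform on the unit sphere of a subspace of dimension $n-\tau$. Setting

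$$a_\tau=n\sum_{j>\tau}(v_j^Tz_\tau)^2,$$

we obtain

$$\mathbb E_{\mathbb Q}\,a_\tau\le\frac{nd}{n-d}. \tag{A.2}$$

Let $\Lambda_\tau$ be the log-likelihood ratio of $\mathbb P$ to $\mathbb Q$ for $V$ and the first $\tau$ rounds, so that $\Lambda_0=0$. We show by induction that $a_\tau$ and $\Lambda_\tau$ are bounded in $\mathbb P$-probability as $n\to\infty$.

The variable $a_\tau$ is determined by $V$ and the first $\tau-1$ rounds. Thus, for all $K,K'>0$,

$$\mathbb P\{a_\tau>K'\}\le\mathbb P\{\Lambda_{\tau-1}>K\}+e^K\,\mathbb Q\{a_\tau>K'\}.$$

The induction hypothesis, (A.2) and Markov's inequality give the claim for $a_\tau$.

Under $\mathbb P$, the increment $\Lambda_\tau-\Lambda_{\tau-1}$ is conditionally Gaussian, with some variance $\varsigma^2$ and mean $\varsigma^2/2$. By (A.1),

$$\varsigma^2\le\sigma^{-2}a_\tau\sum_i\|H_i\|^2.$$

This gives the claim for $\Lambda_\tau$.

Finally, the event in the statement implies that $a_\tau>\varrho^2n$ for some $\tau<d$. Its probability therefore tends to zero. □
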